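\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\medskip\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\newcommand{\vv}{\bm{v}}
\newcommand{\vs}{\bm{v}_*}
\newcommand{\vh}{\widehat{\bm{v}}}
\newcommand{\uu}{\bm{u}}
\newcommand{\ee}{\bm{e}}

\begin{document}

\begin{center}
{\bf\LARGE A Short Proof of the Three-Stage Theorem for Sparse PCA with Non-Oblivious Adversarial Perturbations\par}
\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An adversary who perturbs each feature of a data matrix turns sparse Principal Component Analysis (sparse PCA) into an $\ell_1$-penalized problem. For a spiked covariance matrix with strong and weak coordinates, He, Wang and Yang (2024) showed that the population solution passes through three stages as the perturbation grows: it recovers the spike, then keeps only its strong part, and finally loses that part too. We give a short, self-contained proof. One linear inequality bounds the objective by a function of one variable, and the last two stages are read off from the shape of this function. The first stage follows from a single chain of inequalities. The argument also identifies all optimal solutions in the last two stages and the exact threshold between them.
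\end{abstract}

\section{Introduction}

This paper revisits \emph{sparse PCA with Non-Oblivious Adversarial Perturbations}, introduced by \citet{hwy}, whose paper we call HWY. In the feature-wise version, one chooses a direction $\vv$ from $\mathcal{V}_k := \{\vv \in \mathbb{R}^d \mid \|\vv\|_2 = 1,\ \|\vv\|_0 \le k\}$. An adversary sees $\vv$ and adds to the sample matrix $\bm{X} \in \mathbb{R}^{n\times d}$ a matrix $\bm{E}$ whose columns have $\ell_2$-norm at most $\rho$. This gives the max-min problem
\begin{align*}
\max_{\vv \in \mathcal{V}_k}\ \min_{\bm{E}}\ \frac1n \|(\bm{X}+\bm{E})\vv\|_2^2
~=~ \max_{\vv \in \mathcal{V}_k}\ \frac1n \big(\|\bm{X}\vv\|_2 - \rho\|\vv\|_1\big)_+^2 .
\end{align*}
The recovery theorems of HWY concern its deterministic counterpart, in which the population covariance $\bm{\Sigma}$ replaces $\bm{X}^\top\bm{X}/n$:
\begin{align}
\max_{\vv \in \mathcal{V}_k}\ F(\vv), \qquad F(\vv) := \sqrt{\vv^\top \bm{\Sigma} \vv} - \frac{\rho}{\sqrt n}\|\vv\|_1 . \label{eq:pop}
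\end{align}
Their main theorem (HWY, Theorem~5) describes three stages in the behavior of the optimal solution. Its first stage rests on a vector recovery result (HWY, Theorem~4). We consider two questions.
\textbf{(Q1)} \emph{Can the three stages be derived by studying one function of one variable?}
\textbf{(Q2)} \emph{Where do the transitions occur, and what is the optimal solution after each of them?}

\textbf{Contributions and paper organization:}
\textbf{1.} Section~\ref{sec:refor} rewrites Formulation~\eqref{eq:pop} for the spiked model.
\textbf{2.} Sections~\ref{sec:recovery} and~\ref{sec:stages} answer (Q1). They give vector recovery (Theorem~\ref{thm:recovery}) and the three-stage theorem (Theorem~\ref{thm:stages}) with explicit constants. The third stage, which HWY state qualitatively, is determined exactly. We also show that the constant in their Theorem~4 must depend on the eigengap.
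\textbf{3.} Section~\ref{sec:first} completes the answer to (Q2) by locating the first transition; the two theorems do not use this part.
Section~\ref{sec:summary} concludes. The proofs are in Appendix~\ref{app:proofs} and rely on no result from the literature.

\textbf{Notation:} Vectors and matrices are bold. For an index set $\mathcal I$, the vector $\vv_{\mathcal I}$ is obtained from $\vv$ by zeroing the entries outside $\mathcal I$, and $\bm{1}_{\mathcal I}$ is the indicator vector of $\mathcal I$. We write $\ee_i$ for the $i$-th coordinate vector, $\|\vv\|_0$ for the number of nonzero entries, and $x_+ := \max\{x,0\}$. Throughout, $\vh$ is an arbitrary optimal solution of Formulation~\eqref{eq:pop}.

\subsection{Literature Review}

\textbf{The three-stage theorem.} The only earlier proof we know is in Appendices B.3--B.4 of HWY. It confines the support of $\vh$ by an exchange argument and parametrizes $\vh$ by three angles. Convexity then leaves four functions of one angle, which are compared through a trigonometric estimate and two sign analyses of derivatives. We keep two of its ideas: comparing $\vh$ with the ground truth, and using convexity to push a maximum to an endpoint. \emph{In contrast, our only variable is the inner product with the ground truth, which removes the support lemma, the angles and the four-way comparison.}

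\textbf{Penalized and robust formulations.} The link between feature-wise perturbations and $\ell_1$-penalties appears for regression in \citet{xu}. \citet{journee} maximize the objective $F$ over the unit ball and show that its solutions are soft-thresholded vectors; we use their linearization idea in Proposition~\ref{prop:first} only. \citet{vav} study the two ends of the regularization path for a different adversarial formulation, based on reconstruction error.

\textbf{Statistical results for sparse PCA.} Our proof of Theorem~\ref{thm:recovery} follows the standard pattern of combining optimality with a curvature bound, as in \citet[Section~3.2]{vu}. The perturbation scale $\min\{\sqrt\lambda,\lambda\}\sqrt{n/k}$, with $\lambda$ the eigengap, also appears in the guarantees of \citet{novikov} for estimation from corrupted samples. \emph{Those are finite-sample results, whereas we work, like HWY, with the population problem.}

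\section{Reformulation under the Spiked Model} \label{sec:refor}

\begin{assumption} \label{as:spike}
$\bm{\Sigma} = \bm{I}_d + \lambda \vs\vs^\top$, where $\lambda>0$ and $\vs$ is a unit vector whose support $S$ has size $k$.
\end{assumption}
Call $t := |\langle \vv,\vs\rangle| \in [0,1]$ the \emph{overlap} of a unit vector $\vv$. Under Assumption~\ref{as:spike},
\begin{align*}
F(\vv) = g(t) - \tau\|\vv\|_1 \qquad\text{with}\qquad g(t) := \sqrt{1+\lambda t^2}, \quad \tau := \rho/\sqrt n .
\end{align*}
The function $g$ is strictly increasing and strictly convex on $[0,1]$. Its derivative $g'(t) = \lambda t/g(t)$ satisfies
\begin{align}
Lt \le g'(t) < L \quad \text{for } 0\le t<1, \qquad\text{where}\quad L := g'(1) = \frac{\lambda}{\sqrt{1+\lambda}} . \label{eq:slope}
\end{align}
Since $L \le \min\{\sqrt\lambda,\lambda\} \le \sqrt2\,L$, we use $L$ in place of the factor $\min\{\sqrt\lambda,\lambda\}$ of HWY.

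\section{Statistical Results} \label{sec:stat}

\subsection{Vector recovery} \label{sec:recovery}

\begin{theorem} \label{thm:recovery}
Under Assumption~\ref{as:spike}, we have $1-\langle\vh,\vs\rangle^2 \le 4\rho^2k/(L^2n)$. In particular, for every $\delta\in(0,1)$, the condition $\rho \le \frac12 L\sqrt{\delta n/k}$ implies $|\langle\vh,\vs\rangle| \ge 1-\delta$.
\end{theorem}
See Appendix~\ref{app:recovery} for the proof. Theorem~4 of HWY draws the same conclusion from $\rho \le C\delta\lambda\sqrt{n/k}$. Theorem~\ref{thm:recovery} gives this with $C = 1/(2\sqrt{1+\lambda})$, and allows $\sqrt\delta$ in place of $\delta$. Remark~\ref{rem:lambda} shows that no positive $C$ works for all $\lambda$.

\subsection{Strong and weak signals} \label{sec:stages}

\begin{assumption} \label{as:sw}
Assumption~\ref{as:spike} holds, and $S$ is the disjoint union of sets $S_1,S_2$ of sizes $1\le k_1\le k_2$. For some $c\in(1/2,1)$, the entries of $\vs$ equal $a := \sqrt{c/k_1}$ on $S_1$ and $b := \sqrt{(1-c)/k_2}$ on $S_2$.
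\end{assumption}
This is Assumption~3 of HWY with $k_1\ll k_2$ relaxed to $k_1\le k_2$. Note that $b<a\le\sqrt c$. Define the normalized strong signal and two thresholds by
\begin{align*}
\uu := \frac{\bm{1}_{S_1}}{\sqrt{k_1}}, \qquad
\rho_1 := Lb\sqrt n, \qquad
\rho_2 := \frac{\lambda a+\lambda\sqrt c}{g(a)+g(\sqrt c)}\, a\sqrt n .
\end{align*}
The fraction in $\rho_2$ is the mediant of $\lambda a/g(a) = g'(a)$ and $\lambda\sqrt c/g(\sqrt c) = g'(\sqrt c)$, so it lies between them. It also exceeds $L\sqrt c/2$, because its denominator is at most $2g(1)$. Hence
\begin{align}
\rho_1 = \sqrt{1-c}\; L\sqrt{\frac{n}{k_2}}, \qquad
\frac c2\, L\sqrt{\frac{n}{k_1}} < \rho_2 \le \sqrt c\; L\sqrt{\frac{n}{k_1}} . \label{eq:orders}
\end{align}
Thus $\rho_1$ and $\rho_2$ have the orders $\min\{\sqrt\lambda,\lambda\}\sqrt{n/k_2}$ and $\min\{\sqrt\lambda,\lambda\}\sqrt{n/k_1}$ of the two thresholds in HWY. Moreover, $\rho_1<\rho_2$ as soon as $k_2\ge 8k_1$. We can now state the main theorem.

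\begin{theorem} \label{thm:stages}
Under Assumption~\ref{as:sw}, the following statements hold.

\noindent\textbf{1. Recovery stage.} For every $\delta\in(0,1)$, if $\rho \le L\sqrt{\delta n/(8k_2)}$, then $|\langle\vh,\vs\rangle| \ge 1-\delta$. In addition, $|\langle\vh,\vs\rangle| \ge \sqrt c$ for all $\rho<\rho_2$.

\noindent\textbf{2. Robust stage.} If $\rho_1\le\rho<\rho_2$, the optimal solutions are exactly $\pm\uu$. The strong signal is recovered and the weak signal is eliminated.

\noindent\textbf{3. Overly perturbed stage.} If $\rho\ge\rho_1$ and $\rho>\rho_2$, the optimal solutions are exactly $\pm\ee_i$ with $i\in S_1$. A single coordinate survives, and $|\langle\vh,\vs\rangle| = \sqrt{c/k_1}$.

\noindent If $\rho=\rho_2\ge\rho_1$, the optimal solutions are those of stages 2 and 3 together.
\end{theorem}
The proof, in Appendix~\ref{app:stages}, has two steps. Step~1 bounds $\|\vv\|_1$ from below by a piecewise linear function of the overlap, whose two corners correspond to $\ee_i$ and $\uu$. Step~2 observes that, for $\rho\ge\rho_1$, the resulting upper bound on $F$ is increasing, then convex, then decreasing. Its maximum is therefore at a corner.

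\begin{remark}
In stage 3 the optimal value is $g(a)-\tau$. This is below the noise level $1$, since $\tau > a g'(a) > g(a)-1$. HWY also write Formulation~\eqref{eq:pop} as maximizing $F^2$ subject to $F\ge0$, which has the same solutions whenever it is feasible. Because $\max\{\rho_1,\rho_2\} \le La\sqrt n < g(a)\sqrt n$, Theorem~\ref{thm:stages} shows that this version is feasible exactly when $\rho\le g(a)\sqrt n$.
\end{remark}

\begin{remark} \label{rem:lambda}
Take $k_2\ge8k_1$, $\delta<1-\sqrt c$ and $\rho=\rho_1$. Then $\vh=\pm\uu$ has overlap $\sqrt c<1-\delta$, although $\rho \le L\sqrt{n/k}$. So the constant $C$ in Theorem~4 of HWY must be $O(1/\sqrt{1+\lambda})$, and the dependence on $\lambda$ in Theorem~\ref{thm:recovery} is best possible. (Their proof replaces $g(1)+g(1-\delta)$ by $\sqrt6$, which requires $\lambda$ to be bounded.) The statement of their Theorem~5 already has the correct scale.
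\end{remark}

\subsection{Location of the first transition} \label{sec:first}

Let $\rho_0 := g'(\sqrt c)\,b\sqrt n$. By \eqref{eq:slope}, we have $\sqrt c\,\rho_1 \le \rho_0 < \rho_1$.

\begin{proposition} \label{prop:first}
Suppose Assumption~\ref{as:sw} holds and $\rho<\rho_2$.

\noindent\textbf{1.} If $\rho<\rho_0$, then $\vh$ is a multiple of $\vs - mb\bm{1}_S$ for some $m\in[\rho/\rho_1,\ \rho/\rho_0]$. In particular, its support is exactly $S$.

\noindent\textbf{2.} If $\rho\ge\rho_0$ and $k_1\le(2c-1)^2k_2$, then $\vh=\pm\uu$.
\end{proposition}
See Appendix~\ref{app:first} for the proof. For fixed $c$ and $2\le k_1\ll k_2$, the support of $\vh$ is therefore $S$ on $[0,\rho_0)$, is $S_1$ on $[\rho_0,\rho_2)$, and is a single index on $(\rho_2,\infty)$. In this regime $\uu$ is optimal precisely for $\rho\in[\rho_0,\rho_2]$, so no larger interval is possible for the robust stage.

\begin{remark}
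The constant in stage 1 has to depend on $\delta$, as it does in HWY through their Theorem~4. Indeed, take $k_2\ge8k_1$ and $\rho=\rho_0/2$, so that $m\in[1/3,1/2]$ and $b/a<1/2$. Then $\|\vh_{S_2}\|_2/\|\vh_{S_1}\|_2$ equals $\sqrt{(1-c)/c}$ times $(1-m)/(1-mb/a)\in[1/2,4/5]$. The corresponding factor is $1$ for $\vs$ and $0$ for $\uu$. Hence $\vh$ is bounded away from both by an amount depending only on $c$.
\end{remark}

\section{Summary and Future Directions} \label{sec:summary}

The three-stage theorem follows from a comparison with the ground truth and a piecewise linear lower bound on the $\ell_1$-norm. For $2\le k_1\ll k_2$, the weak signal fades out by $\rho_0$, while the strong signal collapses to one coordinate in a jump at $\rho_2$. Two extensions seem natural. The first is to treat spikes with more than two levels. The second is to determine how many samples the empirical problem needs in order to show the same transitions.

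\appendix
\section{Proofs in Section~\ref{sec:stat}} \label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:recovery}} \label{app:recovery}

\textbf{Recall Theorem~\ref{thm:recovery}:} The overlap $t$ of $\vh$ satisfies $1-t^2\le 4\tau^2k/L^2$, and $t\ge1-\delta$ whenever this bound is at most $\delta$.

\begin{proof}
Choose the sign of $\vh$ so that $t=\langle\vh,\vs\rangle$. Then $\|\vs-t\vh\|_2=\sqrt{1-t^2}$, and
\begin{align*}
\frac L2(1-t^2) \le g(1)-g(t) \le \tau\big(\|\vs\|_1-\|\vh\|_1\big) \le \tau\|(\vs-t\vh)_S\|_1 \le \tau\sqrt{k(1-t^2)} .
\end{align*}
The four inequalities use, in order, the integral of \eqref{eq:slope} over $[t,1]$, the optimality relation $F(\vh)\ge F(\vs)$, the triangle inequality with $\|t\vh_S\|_1\le\|\vh\|_1$, and Cauchy--Schwarz. Hence $1-t^2\le4\tau^2k/L^2$. The second claim follows from $t\ge t^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stages}} \label{app:stages}

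\textbf{Recall Theorem~\ref{thm:stages}:} The overlap of $\vh$ is at least $1-\delta$ if $\rho\le L\sqrt{\delta n/(8k_2)}$, and at least $\sqrt c$ if $\rho<\rho_2$. For $\rho\ge\rho_1$, the optimal solutions are $\pm\uu$ if $\rho<\rho_2$, are $\pm\ee_i$ with $i\in S_1$ if $\rho>\rho_2$, and are both families if $\rho=\rho_2$.

\begin{proof}
The first claim is Theorem~\ref{thm:recovery} together with $k\le2k_2$.

\medskip\noindent\textbf{Step 1.} Let $\vv$ be a unit vector with overlap $t$. The entries of $\vs$ outside $S_1$ lie in $[0,b]$, so
\begin{align*}
t \le b\|\vv\|_1+(a-b)\|\vv_{S_1}\|_1 .
\end{align*}
Substituting $\|\vv_{S_1}\|_1\le\|\vv\|_1$ gives $\|\vv\|_1\ge t/a$. Substituting $\|\vv_{S_1}\|_1\le\sqrt{k_1}$ gives $\|\vv\|_1\ge\sqrt{k_1}+(t-\sqrt c)/b$. Also $\|\vv\|_1\ge\|\vv\|_2=1$. Therefore
\begin{align}
F(\vv) ~\le~ G(t) := g(t)-\tau\cdot
\begin{cases}
1 & \text{if } 0\le t\le a,\\
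t/a & \text{if } a\le t\le\sqrt c,\\
\sqrt{k_1}+(t-\sqrt c)/b & \text{if } \sqrt c\le t\le1,
\end{cases} \label{eq:G}
\end{align}
where the formulas agree at the corners $a$ and $\sqrt c$. The bound is attained at both corners: $F(\pm\ee_i)=G(a)$ for $i\in S_1$, and $F(\pm\uu)=G(\sqrt c)$.

If $\tau>0$, no other vector attains it there. Indeed, equality at a corner means $t=a\|\vv\|_1$, which forces $\vv$ to be supported in $S_1$ with entries of one sign. Such a unit vector has $\ell_1$-norm $1$ only if it is some $\pm\ee_i$, and $\ell_1$-norm $\sqrt{k_1}$ only if it is $\pm\uu$.

\medskip\noindent\textbf{Step 2.} Like $g$, the function $G$ is strictly increasing on $[0,a]$ and strictly convex on $[a,\sqrt c]$. So its maximum over $[0,\sqrt c]$ is attained only at corners. Using $\sqrt c-a=a(\sqrt{k_1}-1)$, the two corner values compare as
\begin{align}
G(\sqrt c)-G(a) = \frac{\lambda(c-a^2)}{g(\sqrt c)+g(a)}-\tau\big(\sqrt{k_1}-1\big) = \big(\sqrt{k_1}-1\big)\frac{\rho_2-\rho}{\sqrt n} . \label{eq:compare}
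\end{align}
(If $k_1=1$, the corners coincide and $\uu=\ee_i$, so no comparison is needed.)

If $\rho<\rho_2$, it follows that $G(t)<G(\sqrt c)=F(\uu)$ for all $t<\sqrt c$. Thus $\vh$ has overlap at least $\sqrt c$, which completes stage 1.

If $\rho\ge\rho_1$, then $G'(t)=g'(t)-\tau/b<L-\tau/b\le0$ on $(\sqrt c,1)$. So the maximum of $G$ over all of $[0,1]$ is attained only at corners. By Step~1, the optimal solutions are the vectors belonging to the better corner, or to both corners in a tie. Now \eqref{eq:compare} gives stage 2, stage 3 and the case $\rho=\rho_2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:first}} \label{app:first}

\textbf{Recall Proposition~\ref{prop:first}:} Let $\rho<\rho_2$. If $\rho<\rho_0$, then $\vh$ is a multiple of $\vs-mb\bm{1}_S$ with $m\in[\rho/\rho_1,\rho/\rho_0]$. If $\rho\ge\rho_0$ and $k_1\le(2c-1)^2k_2$, then $\vh=\pm\uu$.

\begin{proof}
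By Theorem~\ref{thm:stages}, we may choose the sign of $\vh$ so that $t:=\langle\vh,\vs\rangle\ge\sqrt c$.

\medskip\noindent\textbf{Part 1.} Put $m:=\tau/(b\,g'(t))$. Since $g'(\sqrt c)\le g'(t)\le L$, we have $\rho/\rho_1\le m\le\rho/\rho_0<1$. So $\bm{z}:=\vs-mb\bm{1}_S$ is positive on $S$, and $\bm{w}:=\bm{z}/\|\bm{z}\|_2$ lies in $\mathcal{V}_k$. The function $g$ lies above its tangent at $t$, while $\|\bm{w}\|_1=\langle\bm{w},\bm{1}_S\rangle$ and $\|\vh\|_1\ge\langle\vh,\bm{1}_S\rangle$. Hence
\begin{align*}
0 \ge F(\bm{w})-F(\vh) \ge \big\langle \bm{w}-\vh,\ g'(t)\vs-\tau\bm{1}_S\big\rangle = g'(t)\,\|\bm{z}\|_2\,\big(1-\langle\vh,\bm{w}\rangle\big),
\end{align*}
which forces $\vh=\bm{w}$.

\medskip\noindent\textbf{Part 2.} Put $x:=\|\vh_{S_1}\|_1/\sqrt{k_1}$, $y:=\|\vh_{S_2}\|_1/\sqrt{k_2}$ and $\gamma:=2\sqrt{c(1-c)}<1$. Then $x^2+y^2\le1$ and $t\le\sqrt c\,x+\sqrt{1-c}\,y$. Using $0\le x\le1$ and $2c-1\ge\gamma\sqrt{k_1/k_2}$, we obtain
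\begin{align*}
t^2-c \le \gamma xy-(2c-1)(1-x^2) \le \gamma y-\gamma\sqrt{\frac{k_1}{k_2}}\,(1-x) \le 2b\sqrt c\,\big(\|\vh\|_1-\sqrt{k_1}\big).
\end{align*}
If $t>\sqrt c$, the right-hand side is positive, and
\begin{align*}
g(t)-g(\sqrt c) < \frac{\lambda(t^2-c)}{2g(\sqrt c)} \le \frac{\rho_0}{\sqrt n}\big(\|\vh\|_1-\sqrt{k_1}\big) \le \tau\big(\|\vh\|_1-\sqrt{k_1}\big).
\end{align*}
This says $F(\vh)<F(\uu)$, a contradiction. So $t=\sqrt c$. Since $F(\vh)\ge F(\uu)=G(\sqrt c)$, equality holds in \eqref{eq:G}, and Step~1 of Appendix~\ref{app:stages} gives $\vh=\pm\uu$.
\end{proof}

\end{document}
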